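\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ot}{\widetilde{O}}

\title{The Complexity of VCG Prices for Double-Wide Ads \\ with Many Ads per Advertiser}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the auction for double-wide ads of Gu, P\'al and Ryan, VCG prices are found
by solving the layout problem again for each bidder. We determine how much of
this repetition is necessary when an advertiser can show many ads. Let $n$ be
the number of ads plus the number of squares, let $M$ be the number of
advertisers, and assume that the data are polynomially bounded integers. We
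compute all VCG prices exactly in time $\Ot(n\min\{M,\sqrt n\})$. Under the
Orthogonal Vectors hypothesis, we prove that the exponent is optimal for every
bound $M \le n^\mu$, even for the total revenue on a grid with two columns.
Under this hypothesis, the worst-case exponent is therefore exactly $3/2$.
Without double-wide ads it is at most $4/3$.
\end{abstract}

\section{Introduction}
\label{section:introduction}

A retail website displays sponsored products in a grid. In the auction of
\citet{GPR}, an ad is either \emph{single-slot} and takes one square, or
\emph{double-wide} and takes two neighboring squares of a row. Their dynamic
program finds the best layout in quadratic time. To obtain
Vickrey-Clarke-Groves (VCG) prices, they rerun it once per bidder, and they
name this repetition as the computational drawback of VCG.

They also report that on Instacart one advertiser can have several ads in the
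same auction, and they extend their second-price rule to this setting. We study
VCG in the same setting. The bidder is now the advertiser, whose price depends
on the best layout without \emph{all} of its ads. These prices are the only way
to make the auction truthful. Indeed, on a convex domain of values, every
truthful payment rule for an efficient allocation is a Groves rule
\citep{Holmstrom}. With no reserve price, VCG is the only such rule that charges
nothing for zero bids.

Let $n$ be the number of ads plus the number of squares. With $M$ advertisers,
rerunning the dynamic program takes $O(Mn^2)$ time, which can be cubic. We show
how far this can be improved. Our lower bound assumes the Orthogonal Vectors
hypothesis, a consequence of the Strong Exponential Time Hypothesis. It says
that for $M = n^\mu$ advertisers, $0 < \mu \le 1/2$, exact prices require
$(nM)^{1-o(1)}$ time. One layout can be found in nearly linear time, so in this
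range essentially no work can be shared between advertisers.

Beyond $\sqrt n$ advertisers, the cost stops growing. For polynomially bounded
integer data, we compute all prices in time $\Ot(nh)$, where
$h \le \min\{M,\sqrt n\}$ is the largest number such that $h$ advertisers have
at least $h$ ads each. The notation $\Ot$ hides powers of $\log n$. The
algorithm shows that the lower bound is tight; we do not claim that it is
practical for small pages.

The closest work is \citet{GPR}, and we know of no earlier superlinear lower
bound for their model. For single-slot ads and one ad per advertiser,
\citet{CMSW} compute VCG prices within the time bound of their allocation
algorithm, even with several sequences of position multipliers. \citet{DLPST}
study equilibria of VCG with many single-slot ads per advertiser. The question
whether VCG needs one optimization per bidder goes back to \citet{NR}. For
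shortest paths, it does not in undirected graphs \citep{HS}, while the directed
case is equivalent to all-pairs shortest paths (APSP) under subcubic reductions
\citep{VW}. \citet{BBNS} construct social-choice functions whose prices increase
communication by a factor linear in the number of players.

\subsection{Structure of the paper}

Section~\ref{section:model} recalls the model and states the two theorems.
Section~\ref{section:lower-bound} proves the lower bound, and
Section~\ref{section:algorithm} gives the matching pricing algorithm.
Section~\ref{section:extensions} treats two variants: pages without double-wide
ads, and the evaluation of all reserve prices.

\section{Auction model}
\label{section:model}

This section fixes the notation, mostly following \citet{GPR}. The grid has $S$
squares in row-major order, some of which are available for ads. There are $N$
ads, and $n = N+S$. Ad $i$ has a bid $b_i$ and an ad factor $\alpha_i$, and we
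call $b_i\alpha_i$ its \emph{score}. Ads with bids below the reserve price are
discarded in advance.

An assignment places some of the ads on available squares without overlap. An ad
whose leftmost square is $s$ contributes its score times $\beta_s$ if it is
single-slot, and its score times $\gamma_s$ if it is double-wide. Both sequences
of position multipliers are positive and non-increasing. The sum of the
contributions is the \emph{efficiency}. We work on a word RAM and assume that,
after scaling, scores and multipliers are non-negative integers bounded by
$n^{O(1)}$.

The \emph{rank} of an ad is its place among the ads of its width, sorted by
decreasing score. We append fictitious ads of both widths with score zero. By the
rearrangement inequality, some optimal assignment covers all available squares
and shows the ads of each width in the order of ranks $1,2,\dots$. We consider
only such assignments.

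There are $M$ advertisers. Advertiser $f$ owns $K_f \ge 1$ ads, any subset of
which may be shown. Let $h$ be the largest integer such that at least $h$
advertisers have $K_f \ge h$. Then $h \le \min\{M,\sqrt N\}$, and at most $h$
advertisers have $K_f > h$.

\begin{definition}[VCG prices]
Let $W$ be the optimal efficiency, let $V_f$ be the contribution of the ads of
$f$ to a fixed optimal assignment, and let $W_f$ be the optimal efficiency
without the ads of $f$. The VCG price of $f$ is $e_f = W_f - (W - V_f)$.
\end{definition}

The price is an expected payment. It can be collected by charging the fraction
$e_f/V_f$ of the bid on each click. The \emph{revenue} is
\begin{equation}
\label{equation:revenue}
\sum_f e_f = \sum_f W_f - (M-1)W \: .
\end{equation}

In the Orthogonal Vectors (OV) problem, we are given two lists of $m$ vectors in
$\{0,1\}^d$ and ask whether some vector of the first is orthogonal to some
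vector of the second. The \emph{OV hypothesis} states that for no
$\varepsilon>0$ can this be decided in time $m^{2-\varepsilon}d^{O(1)}$. It
follows from the Strong Exponential Time Hypothesis \citep{Williams}. We do not
use the 3SUM or APSP hypotheses, which \citet{AV} recently refuted.

\begin{theorem}[Lower bound]
\label{theorem:lower}
Let $0<\varepsilon\le\mu\le 1/2$. Under the OV hypothesis, no algorithm computes
the exact VCG revenue in time $O(n^{1+\mu-\varepsilon})$ on inputs with at most
$n^\mu$ advertisers. This holds even if the grid has two columns, all squares
are available, and the reserve price is zero.
\end{theorem}

\begin{theorem}[Upper bound]
\label{theorem:upper}
For any grid and polynomially bounded integer scores and multipliers, an optimal
assignment and all VCG prices can be computed deterministically in time
$\Ot(nh)$.
\end{theorem}

\section{Lower bound}
\label{section:lower-bound}

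This section proves Theorem~\ref{theorem:lower}. We store one list of vectors in
the multipliers and the other in the scores. Removing an advertiser moves the
lower ads up the page, and so aligns the two lists in a new way. Each orthogonal
pair in the alignment adds one unit of efficiency.

\subsection{Input}

Suppose we are given vectors $a_1,\dots,a_m$ and $c_1,\dots,c_k$ in $\{0,1\}^d$,
where $k \le \sqrt m$. Extend the second list periodically by $c_{g+k}=c_g$. Let
$D=4d$. Append to each $a_j$ its complement, and then append the reversal of the
result. Pad each $c_g$ with zeros to length $D$. Inner products do not change,
and now
\begin{equation}
\label{equation:balanced}
\sum_{i=1}^D a_{j,i} = \frac D2 \: , \qquad
\sum_{i=1}^D i\,a_{j,i} = \frac{D(D+1)}4 \: .
\end{equation}

\textbf{Ads.} Let $G=k(k+1)/2$. There are \emph{groups} $g=1,\dots,G+m+k$. Put
$Z_g=(D+2)(G+m+k+1-g)$. Group $g$ consists of $D+1$ \emph{items}. These are $D$
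double-wide ads with scores $y_{g,1},\dots,y_{g,D}$ and one pair of single-slot
ads with score $x_g/2$ each, where
$$
y_{g,i} = Z_g - i - c_{g,i} \: , \qquad
x_g = Z_g - \frac{D+1}{2} - \frac 2D \: .
$$
The score of the pair is $x_g$. Note that $y_{g,1}\ge\dots\ge y_{g,D}$. All items
of group $g$ have scores in $[Z_g-D-1,\,Z_g-1]$, so they exceed later groups and
fictitious items by at least $1$. By \eqref{equation:balanced},
\begin{equation}
\label{equation:inner-product}
\sum_{i=1}^D a_{j,i}\,y_{g,i} = \frac D2 x_g + 1 - \langle a_j,c_g\rangle \: .
\end{equation}
Let $Q_g$ be the total score of groups $1,\dots,g$.

\textbf{Advertisers.} The first $G$ groups are divided among advertisers
$1,\dots,k$ so that advertiser $t$ owns $t$ groups. Let $O_t$ be their total
score. Advertiser $k+1$ owns all other groups.

\textbf{Grid.} The grid has two columns, and its rows are divided into
consecutive \emph{stages} $0,1,\dots,m$. The two squares of a row have the same
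multipliers. Let $\Omega = \lceil D\,Q_{G+m+k}\rceil$. Stage $0$ has $G(D+1)$
rows with $\beta=\gamma=\Omega(m+1)$. Stage $j\ge1$ has rows $i=0,\dots,D$ with
$$
\beta = \Omega(m+1-j) + \frac D2\,[i=0] \: , \qquad
\gamma = \Omega(m+1-j) + \sigma_{j,i} \: , \qquad
\sigma_{j,i} = \sum_{i'>i} a_{j,i'} \: .
$$
Here $[\,\cdot\,]$ is the indicator of a condition. Both sequences are positive
and non-increasing. The input has size $m \le n = O(md)$. Multiplying all scores
by $D$ makes them polynomially bounded integers; we analyze the unscaled input.

\subsection{Optimal layout}

For $t=0$, write $W_0=W$ and $O_0=0$.

\begin{lemma}
\label{lemma:layout}
For $t=0,1,\dots,k$, with $g(j)=G+j+t$,
$$
W_t = \Omega\sum_{j=0}^m \left(Q_{g(j)}-O_t\right)
+ \sum_{j=1}^m \left( \sum_{i=1}^D \sigma_{j,i}\,y_{g(j),i} + \frac D2 x_{g(j)}
+ \big[\langle a_j,c_{g(j)}\rangle=0\big] \right) .
$$
\end{lemma}

\begin{proof}
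Single-slot ads appear in the order of rank, so each row holds one item. The
terms of the efficiency that contain $\Omega$ add up to
$$
\Omega \sum_{j=0}^m (\text{total score in stages $0,\dots,j$}) \: .
$$
The other terms add up to a number in $[0,\Omega/2]$. Stages $0,\dots,j$ have
$(G+j)(D+1)$ rows. Their total score is $Q_{g(j)}-O_t$ if they hold the first
$G+j$ remaining groups, and it is smaller by at least $1$ otherwise. All these
maxima can be attained together. Hence an optimal assignment attains them, and
stage $j\ge1$ holds exactly group $g=g(j)$.

It remains to choose the row $\rho\in\{0,\dots,D\}$ of the pair in each stage.
The $i$-th double-wide ad is in row $i-1$ if $i\le\rho$, and in row $i$
otherwise. So the terms of stage $j$ without $\Omega$ are
$$
\sum_{i=1}^D \sigma_{j,i}\,y_{g,i} + \sum_{i\le\rho} a_{j,i}\,y_{g,i}
+ \frac D2 x_g\,[\rho=0] \: .
$$
The best choice is $\rho=0$ or $\rho=D$. By \eqref{equation:inner-product}, the
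latter is better by exactly $1$ if $\langle a_j,c_g\rangle=0$, and is no better
otherwise.
\end{proof}

\subsection{Reduction}

\begin{proof}[Proof of Theorem~\ref{theorem:lower}]
We can compute $W$ in $O(md)$ time from Lemma~\ref{lemma:layout}. Also
$W_{k+1}=\Omega(m+1)Q_G$, because the first $G$ groups fit into stage $0$. By
\eqref{equation:revenue}, the revenue therefore gives us $W_1+\dots+W_k$.

Sum the formula of Lemma~\ref{lemma:layout} over $t=1,\dots,k$. Everything except
the indicators can be evaluated in $O(md)$ time, using prefix sums over $g$ of
$Q_g$, $x_g$ and $y_{g,i}$. For fixed $j$, the vector $c_{G+j+t}$ runs once
through $c_1,\dots,c_k$. Thus we obtain the number of orthogonal pairs between
the two lists.

Given an OV instance with $m$ large, take $k=\lfloor m^\mu\rfloor-1$. Split the
second list into $O(m^{1-\mu})$ lists of length $k$, repeating vectors if needed.
Each resulting auction has $k+1\le n^\mu$ advertisers. An algorithm as in the
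theorem would decide OV in time
$O(m^{1-\mu}(md)^{1+\mu-\varepsilon}) = m^{2-\varepsilon}d^{O(1)}$.
\end{proof}

\section{Pricing algorithm}
\label{section:algorithm}

This section proves Theorem~\ref{theorem:upper}.
Section~\ref{subsection:paths} describes layouts as paths, and
Section~\ref{subsection:chain} optimizes one path in nearly linear time. This
suffices for the at most $h$ advertisers with more than $h$ ads. (Such a split
is familiar from graph algorithms; see \citealp{ES}.) On most of the page,
removing any other advertiser merely shifts the ranks by at most $h$.
Section~\ref{subsection:preprocessing} prepares for all these shifts at once, and
Section~\ref{subsection:prices} computes the prices.

\subsection{Optimization problem}
\label{subsection:paths}

Renumber the available squares $1,\dots,T$, together with their multipliers.
Undefined multipliers, including $\beta_{T+1}$ and $\gamma_{T+1}$, are zero. We
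describe a layout by the number $w_s$ of squares among the first $s$ that are
covered by double-wide ads.

Accordingly, a \emph{path} on $[l,r]\subseteq[0,T]$ is a sequence of integers
$w_l,\dots,w_r$ that satisfies three constraints.
\begin{enumerate}
\item Every step $w_s-w_{s-1}$ is $0$ or $1$.
\item If $w_{s-1}$ is odd, the step is $1$.
\item The number $w_s$ is even unless a double-wide ad can cover squares $s$ and
$s+1$.
\end{enumerate}
Adding an even constant to a path gives a path, and two paths can be spliced
where they meet. The difference of two paths changes by at most $1$ per step.
Hence their pointwise maximum and minimum are paths.

A \emph{profile} is a pair $(X,Y)$ of concave functions on $\Z$. We write
$x_u=X(u)-X(u-1)$ and $y_v=Y(v)-Y(v-1)$. The \emph{value} of a path is
$\sum_{l<s\le r}\phi_s(w_s)$, where
$$
\phi_s(w) = (\beta_s-\beta_{s+1})\,X(s-w)
+ (\gamma_s-\gamma_{s+1})\,Y(\lceil w/2\rceil) \: .
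$$
Its increments are
\begin{equation}
\label{equation:increment}
\delta_s(w)=\phi_s(w+1)-\phi_s(w)
= -(\beta_s-\beta_{s+1})\,x_{s-w}
+ [w\text{ even}]\,(\gamma_s-\gamma_{s+1})\,y_{w/2+1} \: .
\end{equation}

In the profile $\Pi$ of the input, $X(0)=Y(0)=0$, and $x_u$ and $y_v$ are the
scores of the single-slot ad of rank $u$ and the double-wide ad of rank $v$. For
$u,v\le0$ we set $x_u=x_1$ and $y_v=y_1$. Assignments correspond to paths on
$[0,T]$ with $w_0=0$, and summation by parts shows that efficiency equals value.

We also use the shifted profiles $\Pi(p,q)=(X(\cdot+p),Y(\cdot+q))$. For even
$d$,
\begin{equation}
\label{equation:shift}
\text{value of $w+d$ in $\Pi(p,q)$} \;=\; \text{value of $w$ in $\Pi(p-d,\,q+d/2)$} \: .
\end{equation}

The maximum and the minimum of two paths have the same total value as the two
paths. So among the optimal paths with given endpoints there is a pointwise least
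one, which we call \emph{canonical}. Its restrictions to subintervals are
canonical. The \emph{solution} of a profile is the least optimal path on $[0,T]$
with $w_0=0$ and free right endpoint. Let $w^*$ be the solution of $\Pi$. The
next lemma is a comparison argument in the style of \citet{Topkis}.

\begin{lemma}[Comparison]
\label{lemma:comparison}
Let $k\ge0$ be even. Let two profiles satisfy $x_{u-k}\ge x'_u$ and
$y_{v+k/2}\le y'_v$ for all $u,v$, and let $P$ and $P'$ be canonical paths for
them. If $P-P'\le k$ at two indices, then $P-P'\le k$ between them. If $P$ and
$P'$ are the solutions, then $P-P'\le k$ everywhere.
\end{lemma}

\begin{proof}
Otherwise take a maximal run of offending indices, on which $P>P'+k$. On this
run, lower $P$ to $P'+k$ and raise $P'$ to $P-k$. Both remain paths, and no
prescribed endpoint moves. By \eqref{equation:increment},
$\delta_s(w+k)\le\delta'_s(w)$. Sum this over the run and over
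$P'_s\le w<P_s-k$. It follows that $P$ loses at most what $P'$ gains, which is at
most zero. So the lowered path is optimal too, although $P$ was the least optimal
path.
\end{proof}

\subsection{Maximization over a chain}
\label{subsection:chain}

A function $F:\Z^j\to\Z\cup\{-\infty\}$ has the \emph{exchange property} if for
all $w,w'$ and all even $k\ge0$,
\begin{equation}
\label{equation:exchange}
F(w)+F(w') \le F\big(\max\{w-k,\,w'\}\big)+F\big(\min\{w,\,w'+k\}\big) \: ,
\end{equation}
with all operations taken coordinatewise. This is the translation inequality of
discrete convex analysis \citep{Murota}, restricted to even translations. It is
preserved by sums, by maximizing over some coordinates, and by restricting a
coordinate to an interval or to an arithmetic progression with difference $2$.
The value of a path, taken as $-\infty$ for non-paths, has the property because
$\delta_s(w+2)\le\delta_s(w)$.

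A \emph{link} is a function of two variables with the exchange property that can
be evaluated in $\Ot(1)$ time and is finite exactly on $O(1)$ given progressions
$(a,b),(a+2,b+2),\dots,(a+2j,b+2j)$. All its numbers are bounded by $n^{O(1)}$.

\begin{lemma}[Chain]
\label{lemma:chain}
Let $F_1,\dots,F_\ell$ be links, $\ell\le n$. If the maximum of
$\sum_i F_i(w_{i-1},w_i)$ is finite, then it and its least maximizer can be found
in time $\Ot(\ell)$.
\end{lemma}

\begin{proof}
First we remove the infinite values. Replace $F_i(a,b)$ by
$$
\max_{a',b'}\ \big( F_i(a',b')-\Lambda|a-a'|-\Lambda|b-b'| \big) \: ,
$$
where $\Lambda=n^{O(1)}$ exceeds $2\ell$ times the absolute value of every finite
value of a link. This keeps the exchange property, the maximum and the
maximizers. The expression is concave along each progression, so binary search
evaluates it in $\Ot(1)$ time. We may now assume that each $w_i$ ranges over an
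interval $E_i$ of polynomial length, possibly a single point, and that all values
are finite.

\textbf{Four points suffice.} Let $\Phi$ be a finite function with the exchange
property on an interval that contains $c-1$ and $c$. We claim that its least
maximizer $z$ is at least $c$ if and only if the same holds for the restriction
of $\Phi$ to $[c-2,c+1]$. This is clear if $z\in[c-2,c+1]$. Otherwise apply
\eqref{equation:exchange} with $k=2$, for those $a$ below that lie in the domain.
If $z\ge c+2$ and $a\in\{c-2,c-1\}$, then
$$
\Phi(a+2)-\Phi(a)\ge\Phi(z)-\Phi(z-2)>0 \: .
$$
If $z\le c-3$ and $a\in\{c,c+1\}$, then
$$
\Phi(a-2)-\Phi(a)\ge\Phi(z)-\Phi(z+2)\ge0 \: .
$$
The claim follows.

\textbf{A test.} Let $H_i(a)$ be the maximum of $\sum_{j>i}F_j$ subject to
$w_i=a$. We are given $c$ and a function $\Phi$ with the exchange property on at
most four consecutive points of $E_i$. We ask whether the least maximizer of
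$\Phi+H_i$ is at least $c$.

For $i=\ell$ this is immediate. For $i<\ell$ and $b \in E_{i+1}$, let
$\Psi(b)=\max_a(\Phi(a)+F_{i+1}(a,b))$, and let $A(b)$ be the least maximizing
$a$. By \eqref{equation:exchange} with $k=0$, the function $A$ is non-decreasing.
So the least maximizer of $\Phi+H_i$ is $A(z)$, where $z$ is the least maximizer
of $\Psi+H_{i+1}$. If $A(b)\ge c$ holds for all $b$ or for none, we have the
answer. Otherwise binary search finds the least $c'$ with $A(c')\ge c$, and the
question becomes whether $z\ge c'$. By the claim, we may restrict $\Psi$ to
$[c'-2,c'+1]$. This is a question of the same kind for $i+1$, so the test takes
$\Ot(\ell)$ time.

\textbf{Recursion.} Take $i=\lfloor\ell/2\rfloor$. With $\Phi$ defined on two
points by $\Phi(c-1)=\lambda$ and $\Phi(c)=0$, the test decides whether
$H_i(c)-H_i(c-1)>\lambda$. Binary search over $\lambda$ gives this increment
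exactly. By symmetry, we can also compute increments of the maximum of
$\sum_{j\le i}F_j$ as a function of $w_i$. By the claim, three consecutive
increments of the sum of these two functions decide whether the least optimal
$w_i$ is at least $c$. So binary search finds the least optimal $w_i$ in time
$\Ot(\ell)$.

As in the method of \citet{Hirschberg}, we fix $w_i$ and recurse on both halves.
When one link remains, the same search finds its free variables one after the
other. The recursion has $O(\log\ell)$ levels.
\end{proof}

The \emph{elementary link} of square $s$ equals $\phi_s(b)$ if $(a,b)$ is a path
on $[s-1,s]$ with $|a|,|b|\le5n$, and $-\infty$ otherwise. With these links,
Lemma~\ref{lemma:chain} computes the solution of a profile in time $\Ot(n)$. It
also computes each canonical path needed below on an interval $J$ in time
$\Ot(|J|)$.

\subsection{Preprocessing}
\label{subsection:preprocessing}

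Halve $[0,T]$ recursively down to intervals $[s-1,s]$, with the two halves
sharing their midpoint. We call the resulting intervals \emph{tree intervals}.
Their total length is $\Ot(n)$.

\subsubsection{Tubes}

The \emph{tube} of a path $R$ consists of the paths $w$ with $R\le w\le R+14$.
The next lemma handles about $B^2$ profiles for the cost of about $B$. It
exploits the nesting of optimal solutions, as parametric flow algorithms do
\citep{GGT}.

\begin{lemma}[Tubes]
\label{lemma:tubes}
Let $R$ be a path on a tree interval $J$, and let $p$ and $q$ each range over
$O(B)$ consecutive integers. After $\Ot(|J|B)$ preprocessing, we can find in
$\Ot(1)$ time the maximum value in $\Pi(p,q)$ of a path in the tube, for any
given $p$, $q$, subinterval of $J$ and endpoints.
\end{lemma}

\begin{proof}
It suffices to treat tree intervals $I\subseteq J$, since any other interval is
handled by a $(\max,+)$ product of $O(\log n)$ matrices of size $15\times15$. Fix
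$I$ and one of the $O(1)$ feasible pairs of endpoints. Let $w^{p,q}$ be the least
optimal path in the tube. For $k=0$, the exchange in the proof of
Lemma~\ref{lemma:comparison} stays inside the tube. Hence $w^{p,q}$ is pointwise
non-decreasing in $p$ and non-increasing in $q$. If one parameter is fixed, the
path therefore changes at most $14|I|$ times as the other varies.

Split the value of $w^{p,q}$ into its $X$-terms and its $Y$-terms. For fixed $p$,
the sum of the $X$-terms depends on $q$ only through the path. It is thus a step
function of $q$ with $O(|I|)$ pieces, and we store it for each $p$. Likewise, for
each $q$ we store the sum of the $Y$-terms as a step function of $p$. A query
takes two binary searches.

We build these functions from the leaves up. The entry of $w^{p,q}$ at the
midpoint of $I$ is found by $O(1)$ queries to the halves. For fixed $p$, it
changes at most $14$ times, and binary search over $q$ locates the changes.
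Between changes, the step function of $I$ is the sum of two stored step functions
of the halves. This takes $\Ot(|I|)$ time for each $p$, and symmetrically for
each $q$.
\end{proof}

\subsubsection{Blocks}

Fix a tree interval $J=[l,r]$ and an integer $t\in[0,2h]$. A path on $J$ is
\emph{admissible} if it is canonical for $\Pi(t,0)$ and both its endpoints are
within $4h$ of $w^*$. Let $U_t$ and $L_t$ be the admissible paths that have the
endpoints of $w^*+4h$ and $w^*-4h$, respectively. By
Lemma~\ref{lemma:comparison}, every admissible $P$ satisfies
\begin{equation}
\label{equation:sandwich}
w^*-4h \le L_0\le L_1\le\dots\le L_t\le P\le U_t\le w^*+4h \: .
\end{equation}
A \emph{scale} is a power of two $B$ with $1\le B\le8h$. Put
$t_B=B\lfloor t/B\rfloor$.

We now cut $J$ into a few blocks on which all admissible paths are nearly
parallel. Where they can lie far apart, they are also nearly parallel to a path
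shared by many values of $t$. This sharing will pay for the large range of
offsets.

\begin{lemma}[Blocks]
\label{lemma:blocks}
In time $\Ot(|J|)$, we can cut $J$ into $O(h\log n)$ consecutive intervals,
called blocks, and give each block a scale $B\le4h$, so that the following holds.
For every admissible $P$ and every block, there is an even $d\in[0,7B]$ such that
on this block $P-d$ lies in the tube of $L_{t_B}$.
\end{lemma}

\begin{proof}
We use two more admissible paths, with left endpoints in
$\{w^*_l-4h,\,w^*_l-4h+2,\dots,w^*_l+4h\}$. The path $P^+$ ends at $w^*_r+4h$ and
starts at the lowest point of this set from which its end can be reached. The
path $P^-$ ends at $w^*_r-4h$ and starts at the highest point from which its end
can be reached. Such points exist, since $w^*\pm4h$ are paths.

\textbf{Step 1: Near monotonicity.} Let $P$ be admissible, and let $\Delta$ be
$P^+-P$ or $P-P^-$. We claim that there are no $s<s'$ and even $k$ with
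$\Delta_s=k+2$ and $\Delta_{s'}=k$. In particular, $\Delta$ never drops by more
than $2$. Suppose that such $s,s',k$ exist, and note that $\Delta_r\ge0$.

Assume first that $\Delta_l\le0$. If $k\ge0$, then $\Delta\le k$ at $l$ and $s'$
but not at $s$. If $k\le-2$, then $-\Delta\le-k-2$ at $s$ and $r$ but not at
$s'$. Both contradict Lemma~\ref{lemma:comparison}.

Now assume that $\Delta_l>0$. If $\Delta=P^+-P$, then $P^+_l>w^*_l-4h$. The path
that follows $P^+-2$ up to $s$, then $P+k$ up to $s'$, and then $P^+$ contradicts
the choice of $P^+_l$. If $\Delta=P-P^-$, the path made of $P^-+2$, $P-k$ and
$P^-$ contradicts the choice of $P^-_l$ in the same way.

\textbf{Step 2: Cutting.} Consider the $O(\log n)$ sequences
$$
g_0=P^+-P^- \qquad\text{and}\qquad
g_B=\max\{U_t-L_{t_B},\,2B\} \quad\text{for each scale $B$.}
$$
They can be computed in time $\Ot(|J|)$. Each takes $O(h)$ values and changes by
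at most $1$ per step. None takes the values $k$, $k+2$, $k$ in this order with
$k$ even. For $g_0$ this follows from Step~1. For $g_B$ it follows from
Lemma~\ref{lemma:comparison}, because $k\ge2B\ge t-t_B$.

The \emph{oscillation} of a sequence is its maximum minus its minimum. Scan $J$
from the left. End the current block as soon as one of the sequences has
oscillation $3$ on it, and start the next block at the same index. In every block
but the last, some sequence takes two consecutive even values. A given sequence
takes a given pair of such values in at most two blocks. So there are
$O(h\log n)$ blocks.

On a block, $P^+-P$ and $P-P^-$ each drop by at most $2$, and their sum $g_0$ has
oscillation at most $3$. So $P^+-P$ has oscillation at most $5$. This also
applies with $U_t$ in place of $P$. Hence $P-U_t$ has oscillation at most $10$.

\textbf{Step 3: Choosing the scale.} Say that $B$ \emph{fits} a block if
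$U_t-L_{t_B}\ge2B$ throughout the block. If $B$ does not fit, then $g_B=2B$
somewhere on the block, and so $U_t-L_{t_B}\le2B+3$ throughout. If no scale fits,
this gives $0\le P-L_t\le5$, and we take $B=1$ and $d=0$.

Otherwise take the largest $B$ that fits. By \eqref{equation:sandwich},
$B\le4h$, so $2B$ is a scale that does not fit. Since $t_{2B}\le t_B\le t$,
$$
0\le P-L_{t_B}\le U_t-L_{t_{2B}}\le4B+3\le7B \: .
$$
Moreover, $P-L_{t_B}=(P-U_t)+g_B$ has oscillation at most $13$. Let $d$ be its
minimum on the block, rounded down to an even number.
\end{proof}

For every tree interval $J$, we apply Lemma~\ref{lemma:blocks} to each
$t\in[0,2h]$. For every scale $B$ and every multiple $\tau\in[0,2h]$ of $B$, we
apply Lemma~\ref{lemma:tubes} to $R=L_\tau$ with $p\in[\tau-7B,\tau+B]$ and
$q\in[0,4B]$. There are at most $2h/B+1$ such multiples, so one scale costs
$\Ot(|J|h)$. The whole preprocessing takes $\Ot(nh)$ time.

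For a block of $(J,t)$ with scale $B$, consider the paths $w$ on the block with
\begin{equation}
\label{equation:family}
L_{t_B}+d\le w\le L_{t_B}+d+14 \qquad\text{for some even $d\in[0,7B]$.}
\end{equation}
Its \emph{block link} $F(a,b)$ is the maximum value in $\Pi(t,0)$ of such a path
from $a$ to $b$.

This is indeed a link. If $w,w'$ satisfy \eqref{equation:family} with $d,d'$,
then the two paths on the right of \eqref{equation:exchange} satisfy it with
$\max\{d-k,d'\}$ and $\min\{d,d'+k\}$. This gives the exchange property. Each
feasible pair of endpoints in the tube gives one progression. Finally, a given
$a$ is compatible with at most eight values of $d$. By \eqref{equation:shift},
each of them takes one tube query with $(p,q)=(t-d,d/2)$.

\subsection{Computing the prices}
\label{subsection:prices}

\begin{proof}[Proof of Theorem~\ref{theorem:upper}]
We compute $w^*$, which gives an optimal assignment, $W$ and all $V_f$. For the
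at most $h$ advertisers with $K_f>h$, we compute $W_f$ from scratch by
Lemma~\ref{lemma:chain}. Together with the preprocessing, this takes $\Ot(nh)$
time.

Now let $K_f\le h$. Let $\Pi_f=(X_f,Y_f)$ be the profile without the ads of $f$,
left unchanged on non-positive arguments. It can be evaluated in $\Ot(1)$ time
from prefix sums, by binary search in the ranks of the ads of $f$. Its increments
lie in $[x_{u+h},x_u]$ and $[y_{v+h},y_v]$. By Lemma~\ref{lemma:comparison}, its
solution $P$ satisfies $|P-w^*|\le2h$.

\textbf{Clean squares.} Call square $s$ \emph{dirty} if $f$ owns a single-slot ad
with rank within $50h$ of $s-w^*_s$, or a double-wide ad with rank within $50h$
of $\lceil w^*_s/2\rceil$. Otherwise call it \emph{clean}. Both quantities are
non-decreasing in $s$, with steps of at most $1$. So the clean squares form at
most $K_f+1$ maximal runs, which we find by binary search.

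Within one run, the numbers $p$ and $q$ of single-slot and double-wide ads of $f$
with ranks less than these two quantities are constant. Let $\xi$ and $\eta$ be
their total scores. For $s$ in the run and $|w-w^*_s|\le46h$,
\begin{equation}
\label{equation:clean}
X_f(s-w)=X(s-w+p)-\xi \: , \qquad
Y_f(\lceil w/2\rceil)=Y(\lceil w/2\rceil+q)-\eta \: .
\end{equation}
Indeed, the first $p$ single-slot ads of $f$ have ranks less than $s-w$, and the
others have ranks greater than $s-w+p$. The same argument applies to double-wide
ads. In this band, values in $\Pi_f$ and in $\Pi(p,q)$ therefore differ by a
constant that depends only on the interval. The constant telescopes, so it takes
$O(1)$ time to compute.

Write the run as $l+1,\dots,r$, split $[l,r]$ into $O(\log n)$ tree intervals,
and let $J$ be one of them. Consider the canonical path for $\Pi(p,q)$ on $J$
that has the same endpoints as $P$. By Lemma~\ref{lemma:comparison}, it stays
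within $2h$ of $w^*$. By \eqref{equation:clean}, both this path and $P$ are the
least optimal path within that distance, so they coincide. Put $t=p+2q\le2h$. By
\eqref{equation:shift}, the path $P+2q$ is admissible for $(J,t)$.

\textbf{The chain of $f$.} For each dirty square, take its elementary link in
$\Pi_f$. For each tree interval $J$ as above, take the block links of $(J,t)$,
with both arguments increased by $2q$ and the constant from
\eqref{equation:clean} subtracted. Order the links along the page and fix
$w_0=0$.

The maximum over this chain is at least $W_f$, because $P+2q$ satisfies
\eqref{equation:family} on every block by Lemma~\ref{lemma:blocks}. Conversely,
if $w+2q$ satisfies \eqref{equation:family}, then \eqref{equation:sandwich} and
$B\le4h$ give
$$
w^*-6h\le w\le w^*+32h+14\le w^*+46h \: .
$$
So \eqref{equation:clean} applies, and every finite value of the chain is the
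value of a path in $\Pi_f$. Hence the maximum equals $W_f$.

\textbf{Running time.} The chain of $f$ has $\Ot(K_fh)$ block links, which is
$\Ot(Nh)$ over all advertisers. A square is dirty for only $O(h)$ advertisers,
since only $O(h)$ ads have a rank that makes it dirty. So all chains together have
$O(Th)$ elementary links. By Lemma~\ref{lemma:chain}, the total time is
$\Ot(nh)$.
\end{proof}

\section{Extensions}
\label{section:extensions}

We close with two variants. The first shows that double-wide ads are needed for
the exponent $3/2$. The second uses the same construction to get a tight
quadratic bound.

\subsection{Single-slot ads only}

\begin{proposition}
If there are no double-wide ads, all VCG prices can be computed in time
$\Ot(n^{4/3})$.
\end{proposition}

\begin{proof}
At most $n^{1/3}$ advertisers have $K_f>n^{2/3}$, and each takes $O(n)$ time after
sorting. Set $\beta_s=0$ outside $[1,T]$. For any other advertiser, $W_f$ is a
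signed sum of $O(K_f)$ numbers
$$
C(r,t)=\sum_{u=1}^r x_u\beta_{u-t} \: , \qquad 0\le t\le n^{2/3} \: ,
$$
because all ads between two consecutive ads of $f$ move up by the same amount.
Divide the ranks into $O(n^{2/3})$ segments of length $\lceil n^{1/3}\rceil$. One
fast convolution gives the contribution of a segment for all $t$ in time
$\Ot(n^{2/3})$. After taking prefix sums over the segments, each of the $O(n)$
required numbers costs $O(n^{1/3})$ time.
\end{proof}

\subsection{All reserve prices}

A platform that tunes its reserve price may want the optimal efficiency at every
reserve price. This amounts to deleting the ads one by one in the order of their
bids.

\begin{proposition}
The optimal efficiencies for all reserve prices can be computed in time $O(n^2)$.
Under the OV hypothesis, they cannot be computed in time $O(n^{2-\varepsilon})$
for any $\varepsilon>0$, even on a grid with two columns.
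\end{proposition}

\begin{proof}
By Lemma~\ref{lemma:comparison}, deleting one ad moves the solution by at most
$2$ at each index. Dynamic programming in this band finds the new solution in
$O(n)$ time.

For the lower bound, use the ads and the grid of
Section~\ref{section:lower-bound} with $k=m$ and with $G$ set to $0$. Give the ads
of group $g$ the bid $g$, and choose the ad factors so that the scores stay the
same. The reserve price $t+1$ deletes exactly groups $1,\dots,t$. The proof of
Lemma~\ref{lemma:layout} applies with $O_t=Q_t$. As before, the sum of the
efficiencies for $t=1,\dots,m$ reveals the number of orthogonal pairs in $O(md)$
further time. Since $n=O(md)$, the claim follows.
\end{proof}

\end{document}
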